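# Stochastic Gradients with Relative Accuracy at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptive optimization methods are analyzed under the gradient norm condition, which requires the error of a gradient estimate to be at most $\delta$ times the norm of the true gradient. This paper shows that, for smooth convex sample losses, the condition can be enforced at almost no cost. We construct an estimator that satisfies it with high probability at every iterate of an arbitrary descent method. Apart from logarithmically many full gradients, it uses a polylogarithmic amortized number of samples per step of size $\mathcal O(1/L)$. On a sum of $n$ terms with condition number $\kappa$, the total cost is $\tilde{\mathcal O}((n+\kappa/\delta^2)\log\frac1\varepsilon)$. A lower bound shows that the second term is optimal and that convexity of the terms is necessary. As a consequence, arbitrarily changing preconditioners, sign descent, spectral descent and online scaled gradient methods all attain the complexity of `SVRG` up to logarithms. The results extend to non-vanishing gradient noise.

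## 1 Introduction

With exact gradients, a descent method may choose its direction freely. It can change its preconditioner at every step, take coordinatewise signs, or learn a matrix stepsize online. These methods remain convergent when $\nabla f(x^k)$ is replaced by any vector $g^k$ that satisfies the *gradient norm condition*

$$\|g^k-\nabla f(x^k)\|_*\le\delta\,\|\nabla f(x^k)\|_* \tag{1}$$

for a small constant $\delta$.

Sampling does not readily deliver (1). For a minibatch of fixed size, it can hold near a minimizer only if the gradient noise vanishes there. Variance reduction removes this restriction, but the usual bounds require about $\kappa$ or $\sqrt n$ samples per step. The fast $n+\kappa$ analysis of `SVRG` [6] avoids (1) by tracking the distance to the minimizer, and that argument needs a fixed metric.

The stochastic online scaled gradient methods of Zhang, Gao, Ye and Udell [1] meet both obstacles. Their `OSGM-SGD` updates its matrix stepsize at every iteration and retains guarantees like those of deterministic `OSGM` [2], but it assumes a norm condition. Their `OSGM-SVRG` needs no such assumption, but it freezes the stepsize during epochs of length at least $\kappa^2$. They leave open whether inner-loop updates and non-vanishing noise can be handled. Both questions lead to a more basic one:

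> *How many samples does it take to maintain the norm condition along the path of an arbitrary descent method?*

This paper determines the answer up to logarithmic factors. Smoothness bounds the variance of a gradient difference by the *square* of the distance between the two points. Convexity bounds it by the distance times the gradient norm. A batch proportional to the distance therefore has the same error at every distance, and a binary hierarchy of snapshots pays for the length of the path only once per level. The main results are as follows.

- **Estimator.** `RelGrad` enforces (1) along any adaptively chosen descent sequence. A step of size $\alpha$ costs $\tilde{\mathcal O}(L\alpha/\delta^2)$ samples, amortized (Theorem 3.2).
- **Optimality.** No estimator improves the dependence on $\kappa$, $\delta$ or the descent constant by more than logarithms. With nonconvex terms, order $\sqrt n\,\kappa$ samples are necessary (Theorem 3.3).
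- **Arbitrary stepsize rules.** Every gradient-related method, in any norm, attains complexity $\tilde{\mathcal O}((n+\kappa)\log\frac1\varepsilon)$ (Theorem 4.1). The `SVRG` estimator can need $\Omega(\kappa^2)$ samples per epoch for the same class of rules (Proposition 2.2).
- **Online scaling.** With `RelGrad` as the estimator, both questions of [1] have positive answers (Theorem 4.4).

**Structure of the paper.** Section 2 gives the assumptions and shows why one snapshot is not enough. Section 3 presents the estimator and the lower bound. Section 4 derives the consequences for optimization methods. All proofs are in the appendix.

**Naming conventions.** A *query* evaluates one sample loss and its gradient at one point. As in [1], a *stepsize* may be a matrix, and the *learning rate* belongs to the online algorithm that updates it.

### 1.1 Related work

**Norm condition and adaptive sampling.** Condition (1) goes back to Carter [3]. Byrd et al. [4] enforce it with growing independent batches, at a total cost of order $\kappa\sigma^2/(\mu\varepsilon)$. The closest work in purpose is the MICE estimator of Carlon et al. [5]. It controls the relative mean-square error by control variates along the optimization path and obtains $\mathcal O(1/\varepsilon)$ sample complexity for strongly convex problems. Our contribution is the sharp dependence on $\kappa$ for arbitrary descent paths, which comes from convexity of the sample losses.

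**Recursive and nested variance reduction.** `SARAH` [7] and `SPIDER` [8] link each estimate to the preceding one and use about $\sqrt n$ samples per step along general paths. The convex analysis in [7] also uses cocoercivity. It requires each step to be a scalar multiple of the estimate, and it bounds the error by the gradient at the start of the epoch. Nested snapshots appear in Zhou et al. [14], and binary trees of gradient differences appear in Asi et al. [15]. Both rely on the quadratic variance bound. We borrow this architecture, with the indexing of Fenwick [16].

**Preconditioned stochastic gradient methods.** Fixed or sketched Hessian preconditioners are treated in [12, 13]. Suppose instead that the stepsizes are known only to have eigenvalues in an interval of ratio $\chi$. The bounds per constant-factor decrease are then $n+\chi^2\kappa^2$ with the `SVRG` estimator [9, 1], and $n+\chi\sqrt n\,\kappa$ with the `SARAH` estimator [10]. Zhao et al. [11] state a bound linear in $\kappa$ for stochastic `L-BFGS` by telescoping distances measured in the current metric. Proposition 2.2 shows that such a bound cannot follow from eigenvalue bounds alone if the metric changes within an epoch. For sign descent [17], the finite-sum bound of [18] does not use convexity and also carries a factor $\sqrt n$.

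### 1.2 Notations

Throughout, $\|\cdot\|$ is a fixed norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and $\|z\|_H^2=z^\top Hz$. For stepsize matrices, $\|P\|$ is the spectral norm, while diameters and the projection $\Pi_{\mathcal P}$ use the Frobenius norm. A batch $\zeta$ consists of fresh independent samples, and $f_\zeta$ is their average loss. We write $\Delta_k=f(x^k)-f^\star$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors. When $\log\frac1\varepsilon$ is displayed, the hidden factors depend on $\varepsilon$ only through $\log\log\frac1\varepsilon$.

## 2 Stochastic gradients with changing stepsizes

We study

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi f_\xi(x)$$

and assume that a minimizer $x^\star$ exists. In the *finite-sum* setting, $\xi$ is uniform on $\{1,\dots,n\}$. In the *streaming* setting, only independent draws of $\xi$ are available. In both settings a sample may be queried at more than one point.

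### 2.1 Assumptions

**Assumption 2.1.** Each $f_\xi$ is convex and differentiable. There are a known constant $L$ and a possibly unknown matrix $H\succ0$ such that, for all $x,y,z,\xi$,

$$f_\xi(y)\le f_\xi(x)+\langle\nabla f_\xi(x),y-x\rangle+\tfrac12\|y-x\|_H^2,\qquad \|z\|_H^2\le L\|z\|^2 .$$

**Example 2.1.** For the Euclidean norm and $H=LI$, this is ordinary $L$-smoothness. For the $\ell_\infty$ norm and $H=\operatorname{Diag}(L_1,\dots,L_d)$, it is the coordinatewise smoothness used in [17], with $L=\sum_jL_j$. For matrix variables with the spectral norm and $\|Z\|_H^2=\operatorname{tr}(Z^\top MZ)$, it holds with $L=\operatorname{tr}M$.

The analysis measures noise in the Hilbert norm $|g|:=\sqrt L\,\|g\|_{H^{-1}}$. The algorithms never evaluate this norm. Assumption 2.1 holds in all of our upper bounds. The next assumption is used only where stated.

**Assumption 2.2.** There is $\mu>0$ such that $\|\nabla f(x)\|_*^2\ge2\mu(f(x)-f^\star)$ for all $x$. We write $\kappa=L/\mu$.

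This holds whenever the average $f$ is $\mu$-strongly convex. The streaming setting also needs a variance bound.

**Assumption 2.3 (streaming only).** For known $\sigma,\rho\ge0$ and all $x$,

$$\mathbb E|\nabla f_\xi(x)-\nabla f(x)|^2\le\sigma^2+\rho\|\nabla f(x)\|_*^2 .$$

Under Assumption 2.2, one can take $\sigma^2=2\sigma_\star^2$ and $\rho=2\kappa$, where $\sigma_\star^2=\mathbb E|\nabla f_\xi(x^\star)|^2$ (Appendix B.3).

### 2.2 Failure of a single snapshot

An `SVRG` epoch with snapshot $x^0$ and batchsize $b$ iterates

$$x^{t+1}=x^t-P_t\big(\nabla f_{\zeta^t}(x^t)-\nabla f_{\zeta^t}(x^0)+\nabla f(x^0)\big).\tag{2}$$

The $\kappa^2$ epoch length in [1] is attributed there to the choice of potential function. Once $P_t$ may change inside the epoch, no potential can avoid it.

**Proposition 2.2.** There are absolute constants $\mu_0,c_0>0$ with the following property. For each $\mu\in(0,\mu_0]$, there is a finite sum of $\frac\mu2$-strongly convex, $\frac32$-smooth quadratics on $\mathbb R^2$ such that, for every $\alpha\in(0,1]$, some rule $P_t=P(x^t)$ with $\frac{2\alpha}3I\preceq P_t\preceq\frac{4\alpha}3I$ makes (2) satisfy

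$$\mathbb E[f(x^t)-f^\star]\ge\tfrac45\,(f(x^0)-f^\star)\qquad\text{whenever } tb\le c_0/\mu^2 .$$

These stepsizes have condition number at most two, and they are chosen before the current batch is drawn. The rule turns noise in a stiff coordinate into drift in a flat coordinate. Improving on $\kappa^2$ for general rules therefore requires a different estimator.

## 3 The norm condition by variance reduction

### 3.1 `RelGrad`

The construction rests on the following form of cocoercivity.

**Lemma 3.1 (Variance is linear in distance).** For every $g$, $\|g\|_*\le|g|$. For all $x,y$, the difference $d_\xi=\nabla f_\xi(x)-\nabla f_\xi(y)$ satisfies

$$|d_\xi|\le L\|x-y\|,\qquad \mathbb E|d_\xi|^2\le L\big(\|\nabla f(x)\|_*+\|\nabla f(y)\|_*\big)\|x-y\| .$$

We first handle points whose gradient norm is at most a given $G$, aiming for error $\gamma G$. For an integer $t\ge1$, let $\pi(t)$ be obtained by clearing the lowest nonzero binary digit of $t$. For example, $7\mapsto6\mapsto4\mapsto0$. Snapshot $t$ uses snapshot $\pi(t)$ as its control variate. In this notation, `SVRG` uses snapshot $0$ and `SARAH` uses snapshot $t-1$.

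> **Algorithm 1** `Tree`$(G,\gamma,q)$, with $\gamma,q\in(0,1)$
>
> Set $J_t=1+\lfloor\log_2t\rfloor$ and $B_t=40\gamma^{-2}J_t\log(2\cdot4^{J_t}/q)$.
>
> 1. On the first input $x$, set $y_0=x$ and return a root estimate $v_0$ of $\nabla f(y_0)$.
> 2. On a later input $x$, let $y_{t-1}$ be the newest snapshot. If $\|x-y_{t-1}\|\le\gamma G/(3L)$, return $v_{t-1}$.
> 3. Otherwise set $y_t=x$, draw a batch $\zeta$ of size $b_t=1+\lfloor B_tL\|y_t-y_{\pi(t)}\|/G\rfloor$, and return
> $$v_t=v_{\pi(t)}+\nabla f_\zeta(y_t)-\nabla f_\zeta(y_{\pi(t)}).$$

For a finite sum, the root estimate is the full gradient. In the streaming setting, it is the median-of-means estimate described in Appendix B.3.

Relative accuracy comes from keeping one tree for each scale of the gradient norm. Each tree certifies that a point is a legitimate input for the next.

> **Algorithm 2** `RelGrad`$(\delta,\tau,G_0,p)$, with $\delta,p\in(0,1)$ and $0<\tau<G_0$
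>
> Set $S=\lceil\log_2(G_0/\tau)\rceil$ and $G_j=2^{-j}G_0$. For $j=0,\dots,S-1$, maintain an instance $T_j$ of `Tree`$\big(G_j,\frac\delta8,\frac{p}{2(S-j)^2}\big)$.
>
> 1. On input $x$, for $j=0,\dots,S-1$ in order, compute $g=T_j(x)$. Return $g$ as soon as $\|g\|_*>G_j/4$.
> 2. If no tree passes this test, return $0$.

### 3.2 Complexity results

For $c\in(0,1]$, call $x^0,\dots,x^K$ a *$c$-descent sequence* if, for every $k<K$, we have $\nabla f(x^k)\ne0$ and

$$f(x^k)-f(x^{k+1})\ge c\,\|\nabla f(x^k)\|_*\,\|x^{k+1}-x^k\| .\tag{3}$$

This is the descent condition of Absil et al. [19]. It follows from an angle condition together with the Armijo condition, and it allows null steps. The effective stepsize is $\alpha_k=\|x^{k+1}-x^k\|/\|\nabla f(x^k)\|_*$.

The cost of all root estimates is denoted by $N_0$:

$$N_0=nS\ \text{ (finite sum)},\qquad N_0=\mathcal O\Big(\frac{\sigma^2}{\delta^2\tau^2}\log\frac2p+\frac{(1+\rho)S}{\delta^2}\log\frac{2S}p\Big)\ \text{ (streaming)}.\tag{4}$$

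**Theorem 3.2 (Cost of the norm condition).** Let `RelGrad` receive $x^0,x^1,\dots$ and return $g^0,g^1,\dots$. Each input may depend arbitrarily on all earlier samples and outputs. With probability at least $1-p$, the following holds for every $K$ such that $\max_{k\le K}\|\nabla f(x^k)\|_*\le G_0$.

For every $k\le K$, either $g^k\neq0$ and (1) holds, or $g^k=0$ and $\|\nabla f(x^k)\|_*\le\tau$. The total number of queries is at most

$$N_0+\mathcal O\Big(S\,\frac{LA}{\delta^2}\,\log^3\frac{2S(1+LA)}{\delta p}\Big),\tag{5}$$

where $A$ can be any of the following quantities that applies.

- (i) *Arbitrary sequence.* $A=\frac1\tau\sum_{k<K}\|x^{k+1}-x^k\|$.
- (ii) *$c$-descent sequence.* $A=\frac1c\sum_{k<K}\alpha_k$.
- (iii) *$c$-descent sequence under Assumption 2.2.* $A=\frac1{c\mu}$.

If $\alpha_k=\mathcal O(1/L)$ and $c,\delta$ are constants, part (ii) gives $N_0+\tilde{\mathcal O}(K)$ queries. The amortized batchsize is then polylogarithmic, without interpolation or strong convexity. Part (iii) gives

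$$\tilde{\mathcal O}\Big(\Big(n+\frac{\kappa}{c\delta^2}\Big)\log\frac{G_0}\tau\Big)\tag{6}$$

for finite sums, however many steps are taken. The estimator stores $\mathcal O(S\log(2+LA/\delta))$ vectors. For finite sums, it does not need to know $\mu$, $c$ or $K$.

The next theorem applies to every randomized estimator that receives the points one at a time and answers before seeing the next. The estimator may query any terms at any points, and its memory and computation are unlimited.

**Theorem 3.3 (Lower bound).** Use the Euclidean norm. Let $0<c\le\frac17$, $0<\delta\le\frac1{18}$, $0<\varepsilon\le\frac12$ and $1\le\delta^2n\le\kappa/324$. In every sufficiently large odd dimension, the following holds for every estimator.

There are $n$ convex $L$-smooth quadratics with a $\mu$-strongly convex average, and a fixed $c$-descent sequence with $\Delta_k>\varepsilon\Delta_0$ throughout, on which satisfying (1) at every point with probability at least $\frac12$ requires a query budget of

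$$\Omega\Big(\frac{\kappa}{c\delta^2}\log\frac1\varepsilon\Big).$$

If the terms are allowed to be nonconvex, with the other conditions unchanged, the required budget is

$$\Omega\Big(\frac{\sqrt n\,\kappa}{c\delta}\log\frac1\varepsilon\Big).$$

Take $G_0=\sqrt{2L\Delta_0}$ and $\tau=\sqrt{2\mu\varepsilon\Delta_0}$ in (6). In the stated range of $n$, the upper and lower bounds then agree up to logarithms in $\kappa$, $c$, $\delta$ and $\log\frac1\varepsilon$ simultaneously. The second bound shows that strong convexity of the average cannot replace convexity of the terms.

## 4 Descent methods with `RelGrad`

In this section, $\bar\Delta\ge\Delta_0$ is a known bound that enters only logarithmically. We set $G_0=\sqrt{2L\bar\Delta}$ and take $\varepsilon$ small enough that $\tau<G_0$. Every method stops if `RelGrad` returns $0$.

### 4.1 Arbitrary stepsize rules

Let $x^{k+1}=x^k+s^k$, where $s^k$ is any function of $g^k$ and the past such that

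$$-\langle g^k,s^k\rangle\ge\max\big\{\theta\|g^k\|_*\|s^k\|,\ \ L\|s^k\|^2,\ \ \underline\alpha\|g^k\|_*^2\big\}\tag{7}$$

for some $\theta\in(0,1]$ and $\underline\alpha>0$. The first term is an angle condition. The other two exclude steps that are too long or too short.

**Theorem 4.1 (Convergence of gradient-related methods).** Use `RelGrad` with $\delta=\theta/5$. With probability at least $1-p$, any method satisfying (7) has the following guarantees.

- (i) *Under Assumption 2.2.* Set $\tau=\sqrt{2\mu\varepsilon}$. Until the method stops, $\Delta_k\le(1-\underline\alpha\mu/4)^k\Delta_0$. The number of queries needed to reach $\Delta_k\le\varepsilon$ is
$$\tilde{\mathcal O}\Big(\Big(n+\frac\kappa{\theta^3}\Big)\log\frac1\varepsilon\Big)\ \text{ (finite sum)},\qquad \tilde{\mathcal O}\Big(\frac\kappa{\theta^3}\log\frac1\varepsilon\Big)+\mathcal O\Big(\frac{\sigma_\star^2}{\theta^2\mu\varepsilon}\log\frac2p\Big)\ \text{ (streaming)}.$$
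- (ii) *Convex.* Suppose every point of $\{f\le f(x^0)\}$ is within distance $R$ of a minimizer, and set $\tau=\varepsilon/R$. The method reaches $\Delta_k\le\varepsilon$ within $K=\lceil7R^2/(\underline\alpha\varepsilon)\rceil$ steps and $N_0+\tilde{\mathcal O}(K/\theta^3)$ queries.

**Example 4.2.** Two families satisfy (7).

*Matrix stepsizes.* In the Euclidean norm, let $s^k=-P_kg^k$, where $P_k$ is symmetric, $\underline\alpha I\preceq P_k\preceq\chi\underline\alpha I$ and $\chi\underline\alpha\le1/L$. Then $\|P_kg\|^2\le\chi\underline\alpha\,g^\top P_kg$ and $\underline\alpha\|g\|^2\le g^\top P_kg$, so (7) holds with $\theta=\chi^{-1/2}$. The matrix $P_k$ may depend on $g^k$. By a change of variables, $I$ can be replaced by any reference preconditioner, and $\kappa$ then becomes the preconditioned condition number.

*Steepest descent.* Let $s^k=\frac{\|g^k\|_*}{L}u^k$, where $u^k$ minimizes $\langle g^k,u\rangle$ over $\|u\|\le1$. Then $\theta=1$ and $\underline\alpha=1/L$. The norms of Example 2.1 give sign descent and spectral descent, with no additional factor of the dimension.

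| Estimator | Stepsize rule | Queries per factor $\log\frac1\varepsilon$ |
|---|---|---|
| `SVRG` [9, 1] | eigenvalue ratio $\chi$ | $\mathcal O(n+\chi^2\kappa^2)$ |
| `SARAH` [10] | diagonal, eigenvalue ratio $\chi$ | $\mathcal O(n+\chi\sqrt n\,\kappa)$ |
| `RelGrad` | eigenvalue ratio $\chi$ | $\tilde{\mathcal O}(n+\chi^{3/2}\kappa)$ |
| `RelGrad` | steepest descent in any norm | $\tilde{\mathcal O}(n+\kappa)$ |

*Table 1: Finite-sum complexity with changing stepsizes. The bound of [10] does not require convex terms.*

**Remark 4.3.** Acceleration can be added in the Euclidean strongly convex case. For $\lambda\ge2\mu$, the method of [23] minimizes $f$ with $\tilde{\mathcal O}(\sqrt{\lambda/\mu}\log\frac1\varepsilon)$ calls to a routine that shrinks the optimality gap of $f+\frac\lambda2\|\cdot-z\|^2$ by a factor polynomial in $\lambda/\mu$. For $\kappa\ge2n$ and constant $\theta$, take $\lambda=L/n$ and use Theorem 4.1 as the routine. The total is $\tilde{\mathcal O}(\sqrt{n\kappa}\log\frac1\varepsilon)$ queries.

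### 4.2 `OSGM-RelGrad`

This subsection uses the Euclidean norm. Deterministic `OSGM` [2] applies online gradient descent to the hypergradient feedback

$$h_x(P)=\frac{f(x-P\nabla f(x))-f(x)}{\|\nabla f(x)\|^2},$$

or to the ratio feedback, which normalizes by $f(x)-f^\star$ instead.

Let $\mathcal P\subseteq\mathbb R^{d\times d}$ be closed and convex, with diameter at most $D$. Suppose $\|P\|\le r/L$ on $\mathcal P$ for some $r\ge1$. Its elements need not be symmetric or positive definite. In the setting of [1], both $r$ and $LD$ are $\mathcal O(1)$. We correct the out-of-sample feedback of [1] with a control variate:

$$\hat h_k(P)=\frac{f_{\zeta^k}(x^k-Pg^k)-f_{\zeta^k}(x^k)+\langle\nabla f_{\zeta^k}(x^k)-g^k,\,Pg^k\rangle}{\|g^k\|^2}.\tag{8}$$

The feedback is multiplied by a weight $w_k$. Hypergradient feedback uses $w_k=1$. Ratio feedback uses $w_k=\|g^k\|^2/(4L\Delta_k)$. Only the latter needs $f^\star$ and an exact function value oracle, as in the first setting of [1], and calls to that oracle are not counted.

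> **Algorithm 3** `OSGM-RelGrad`
>
> **Input:** $x^0$, $P_0\in\mathcal P$, horizon $K$, tolerance $\nu\in(0,1]$, and $\tau,p$.
>
> Set $\delta=\frac\nu{36r^2}$, $b=\lceil13r^4\nu^{-2}\log\frac{8K}p\rceil$ and $\eta=\frac D{2r\sqrt K}$. For $k=0,\dots,K-1$:
>
> 1. Obtain $g^k$ from `RelGrad`$(\delta,\tau,G_0,p/2)$. Stop if $g^k=0$.
> 2. Draw a batch $\zeta^k$ of size $b$.
> 3. Set $x^{k+1}=x^k-P_kg^k$ if $\hat h_k(P_k)\le-\frac{2\nu}{5L}$, and $x^{k+1}=x^k$ otherwise.
> 4. Set $P_{k+1}=\Pi_{\mathcal P}[P_k-\eta w_k\nabla\hat h_k(P_k)]$.

**Theorem 4.4 (Convergence of `OSGM-RelGrad`).** Fix $\hat P\in\mathcal P$. With probability at least $1-p$, Algorithm 3 makes at most $N_0+\tilde{\mathcal O}(r^6\nu^{-3}K)$ queries, and either it stops at a point with $\|\nabla f\|\le\tau$ or

$$\sum_{k<K}w_k\frac{f(x^{k+1})-f(x^k)}{\|g^k\|^2}\le\sum_{k<K}w_k\Big(h_{x^k}(\hat P)+\frac\nu L\Big)+2rD\sqrt K.\tag{9}$$

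If $\frac1LI\in\mathcal P$ and $\nu=\frac14$, the same statement holds with (9) replaced by the applicable bound below.

- (i) *Hypergradient feedback, under Assumption 2.2.*
$$\frac{\Delta_K}{\Delta_0}\le\Big(1-\frac1{4\kappa}+\frac{2rLD}{\kappa\sqrt K}\Big)^K.$$
- (ii) *Ratio feedback.* Suppose some $P_\star\in\mathcal P$ satisfies $f(x-P_\star\nabla f(x))-f^\star\le(1-\frac1{\kappa_\star})(f(x)-f^\star)$ for all $x$. Then
$$\frac{\Delta_K}{\Delta_0}\le\Big(1-\frac1{3\kappa_\star}+\frac{8rLD}{\sqrt K}\Big)^K.$$

These rates have the form obtained for `OSGM-SGD` in [1], but no norm condition is assumed. When $r,LD=\mathcal O(1)$, part (i) gives the query bounds of Theorem 4.1(i) with constant $\theta$. Thus the stepsize can be updated at every iteration with finite-sum complexity $\tilde{\mathcal O}((n+\kappa)\log\frac1\varepsilon)$. Non-vanishing noise costs the usual statistical term $\sigma_\star^2/(\mu\varepsilon)$. Both conclusions concern Algorithm 3, and we make no claim about the practical in-sample variants of [1].

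## 5 Conclusion

For smooth convex sample losses, the norm condition can be maintained along any descent sequence for essentially the cost of running `SVRG`, and this cost is optimal up to logarithms. A stepsize rule can therefore be analyzed deterministically under (1) and then run with sampled gradients.

The constants and logarithmic factors have not been optimized, and we report no experiments. It remains open whether the factor $\chi^{3/2}$ in Table 1 can be lowered to $\chi$ by a method that does not enforce (1). It is also open whether a constant number of stored vectors suffices.

# Appendix

## A Details of the counterexample

*Proof of Proposition 2.2.* Write $x=(u,v)$, and let half of the terms be $f_+$ and half be $f_-$, where

$$f_\pm(u,v)=\tfrac\mu2u^2+\tfrac12v^2\pm\tfrac{\sqrt\mu}2uv .$$

Each Hessian lies between $\frac12\operatorname{Diag}(\mu,1)$ and $\frac32\operatorname{Diag}(\mu,1)$. The average is $f=\frac\mu2u^2+\frac12v^2$. Start at $x^0=(1,0)$ and use

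$$P(u,v)=\alpha\begin{pmatrix}1&-\varsigma/3\\-\varsigma/3&1\end{pmatrix},\qquad\varsigma=\operatorname{sgn}(u)\operatorname{sgn}(v),\quad\operatorname{sgn}(0)=1 .$$

Let $\xi$ be the mean of the $b$ signs in a batch. The estimator in (2) equals $(\mu u,v)+\frac{\sqrt\mu}2\xi\,(v,u-1)$. Condition on the current point, and denote the next one by $(u^+,v^+)$. Then

$$|\mathbb Eu^+|=(1-\alpha\mu)|u|+\tfrac\alpha3|v|,\qquad|\mathbb Ev^+|\ge(1-\alpha)|v|,\qquad v^+-\mathbb Ev^+=s\xi,\tag{10}$$

where $s=\frac{\alpha\sqrt\mu}2(1-u+\varsigma v/3)$.

Set $h=5760\mu$, and choose $\mu_0$ so that $h\le0.03$. Let $\Phi(v)=v^2/(4h)$ for $|v|\le2h$, and $\Phi(v)=|v|-h$ otherwise. This function is even, convex and $1$-Lipschitz, and $0\le\Phi(v)\le|v|$. Define

$$W=|u|+\tfrac16\Phi(v),\qquad C_0=5000\cdot5760^2,\qquad c_0=\frac1{10C_0}.$$

We show that $\mathbb EW_t\ge0.9$ whenever $tb\le c_0/\mu^2$.

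**Case 1: $\alpha<C_0b\mu$.** By (10), $\mathbb EW_t\ge\mathbb E|u_t|\ge(1-\alpha\mu)^t\ge1-C_0tb\mu^2\ge0.9$.

**Case 2: $\alpha\ge C_0b\mu$.** The map $a\mapsto\mathbb E\Phi(a+s\xi)$ is even and convex, so it is nondecreasing in $|a|$. With $a=(1-\alpha)|v|$, this gives

$$\mathbb E\Phi(v^+)\ge\Phi(v)-\alpha|v|+\Gamma,\qquad\Gamma:=\mathbb E\Phi(a+s\xi)-\Phi(a)\ge0 .$$

Together with (10),

$$\mathbb EW^+-W\ge-\alpha\mu|u|+\tfrac\alpha6|v|+\tfrac16\Gamma.\tag{11}$$

Suppose $|u|\le0.95$ and $|v|\le h$. Then $|s|\ge\alpha\sqrt\mu/50$, so $s^2/(2b)\ge\alpha h^2$. Since $\mathbb E\xi^2=1/b$ and $\mathbb E\xi^4\le3/b^2$, the Paley–Zygmund inequality gives $\mathbb P\{\xi^2\ge\frac1{2b}\}\ge\frac1{12}$. For $|a|\le h$, convexity gives

$$\tfrac12\big[\Phi(a+z)+\Phi(a-z)\big]-\Phi(a)\ge\frac{\min\{z^2,h^2\}}{4h}.$$

As $\xi$ is symmetric, $\Gamma\ge\alpha h/48$. The right side of (11) is therefore at least $\alpha(h/288-\mu)=19\alpha\mu$.

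If $|u|\le0.95$ and $|v|>h$, the term $\alpha|v|/6$ gives the same lower bound. If $|u|>0.95$, the right side of (11) is at least $-\alpha\mu|u|\ge19\alpha\mu(0.9-|u|)$. In every case,

$$\mathbb EW^+-W\ge19\alpha\mu\,(0.9-W).$$

Since $W_0=1$ and $19\alpha\mu\le1$, induction gives $\mathbb EW_t\ge0.9$ for all $t$.

Finally, Cauchy–Schwarz gives $W^2\le(1+\frac\mu{36})f(x)/f(x^0)$. Hence $\mathbb Ef(x^t)\ge0.81f(x^0)/(1+\frac\mu{36})\ge\frac45f(x^0)$. ∎

## B Proofs of results in Section 3

### B.1 Proof sketch and lemmas

We first bound the cost of one tree by the length of the path through its inputs. We then show that the points of small gradient in a descent sequence lie on a short path. Call an input to `Tree`$(G,\gamma,q)$ *valid* if $\|\nabla f(x)\|_*\le G$.

**Lemma B.1 (One tree).** For adaptively chosen inputs, with probability at least $1-q$, every output produced before the first invalid input has $\|\cdot\|_*$-error at most $\gamma G$. If the polygonal path through the inputs has length $\ell$, the number of queries other than those for the root is

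$$\mathcal O\Big(\frac{L\ell}{\gamma^2G}\log^3\frac{2(1+L\ell/G)}{\gamma q}\Big).$$

The root costs $n$ queries for a finite sum, and $\mathcal O\big(\gamma^{-2}(1+\rho+\sigma^2/G^2)\log\frac2q\big)$ in the streaming setting. The tree stores $\mathcal O(\log(2+L\ell/(\gamma G)))$ vectors.

**Lemma B.2 (Short paths).** Take any subsequence of a $c$-descent sequence $x^0,\dots,x^K$ whose points have gradient norm at most $G$. The polygonal path through it has length $\ell\le\frac Gc\sum_{k<K}\alpha_k$. Under Assumption 2.2, also $\ell\le\frac G{c\mu}$.

We use the following Bernstein form of Pinelis's inequality.

**Lemma B.3 ([20, Theorem 3.4]).** Let $Z_1,Z_2,\dots$ be martingale differences in a Hilbert space. Suppose that $|Z_m|\le a$ and $\sum_m\mathbb E[|Z_m|^2\mid\mathcal F_{m-1}]\le V$ almost surely. Then, for $z>0$,

$$\mathbb P\Big\{\sup_M\Big|\sum_{m\le M}Z_m\Big|\ge z\Big\}\le2\exp\Big(-\frac{z^2}{2(V+az/3)}\Big).$$

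### B.2 Proof of Theorem 3.2

The failure probabilities of the trees sum to at most $\frac p2\sum_{i\ge1}i^{-2}<p$. Work on the event that the accuracy statement of Lemma B.1 holds for every tree.

**Validity.** We show by induction over the calls that every input to every tree is valid. Inputs to $T_0$ are valid by hypothesis. Suppose that $T_j$ has received only valid inputs and that its output $g$ at $x$ fails the test. Then

$$\|\nabla f(x)\|_*\le\|g\|_*+\tfrac\delta8G_j\le\tfrac38G_j\le G_{j+1}.$$

For $j<S-1$, this makes $x$ valid for $T_{j+1}$. For $j=S-1$, it shows that an output of $0$ implies $\|\nabla f(x)\|_*\le G_S\le\tau$.

**Accuracy.** If the output of $T_j$ passes the test, then $\|\nabla f(x)\|_*\ge(\frac14-\frac\delta8)G_j\ge G_j/8$. Its error is at most $\delta G_j/8\le\delta\|\nabla f(x)\|_*$, which is (1).

**Cost.** Let $\ell_j$ be the length of the path through the inputs of $T_j$. In case (i), $\ell_j/G_j\le A$ by the triangle inequality and $G_j>\tau$. In cases (ii) and (iii), the same bound follows from validity and Lemma B.2. Summing the bound of Lemma B.1 over the $S$ trees gives the second term of (5).

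The roots cost at most $nS$ for a finite sum. In the streaming setting, put $i=S-j$, so that $G_j>2^{i-1}\tau$. Since $\sum_{i\ge1}4^{1-i}\log(4i^2/p)=\mathcal O(\log\frac2p)$, the root costs sum to (4). ∎

### B.3 Proof of lemmas

*Proof of Lemma 3.1.* For every $z$, we have $\langle g,z\rangle\le\|g\|_{H^{-1}}\|z\|_H\le|g|\,\|z\|$. Hence $\|g\|_*\le|g|$.

Each $f_\xi$ is convex and $1$-smooth in $\|\cdot\|_H$. By [24, Theorem 2.1.5], $\|d_\xi\|_{H^{-1}}^2$ is at most each of

$$\langle d_\xi,x-y\rangle\qquad\text{and}\qquad2\big(f_\xi(x)-f_\xi(y)-\langle\nabla f_\xi(y),x-y\rangle\big).\tag{12}$$

The first bound gives $|d_\xi|^2\le L\langle d_\xi,x-y\rangle\le L|d_\xi|\,\|x-y\|$. Taking its expectation gives $\mathbb E|d_\xi|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$. These imply the two claims. ∎

Under Assumption 2.2, the second bound in (12) with $y=x^\star$ gives

$$\mathbb E|\nabla f_\xi(x)|^2\le2\sigma_\star^2+4L(f(x)-f^\star)\le2\sigma_\star^2+2\kappa\|\nabla f(x)\|_*^2 .$$

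This justifies the parameters stated after Assumption 2.3.

*Proof of Lemma B.1.*

**Root.** For a valid $y_0$, we need $\|v_0-\nabla f(y_0)\|_*\le\gamma G/3$ with probability at least $1-q/2$. For a finite sum the error is zero.

In the streaming setting we use the device of [21]. Put $e=\gamma G/9$. Form $\lceil8\log\frac2q\rceil$ independent means, each of $1+\lfloor4(\sigma^2+\rho G^2)/e^2\rfloor$ sample gradients. By Chebyshev's inequality in $|\cdot|$, each mean is within $e$ of $\nabla f(y_0)$ in $\|\cdot\|_*$ with probability at least $\frac34$. By Hoeffding's inequality, more than half of the means are this accurate with probability at least $1-q/2$.

Let $v_0$ be any mean that is within $2e$ of more than half of the means, or an arbitrary mean if none exists. On the preceding event such a mean exists. It is within $2e$ of an accurate mean, so its error is at most $3e=\gamma G/3$.

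**Accuracy.** Fix $t\ge1$, and let $\mathcal A=\{t,\pi(t),\pi(\pi(t)),\dots\}\setminus\{0\}$. This set is deterministic and has at most $J_t$ elements. All of them have the same leading binary digit as $t$, so $B_a=B_t$ for $a\in\mathcal A$.

Enumerate the samples drawn in step 3, and let $\mathcal F_{m-1}$ contain everything that happens before the $m$th draw. Suppose the $m$th sample $\xi$ is drawn for a snapshot $a\in\mathcal A$ and all inputs so far are valid. In that case, set

$$Z_m=\frac1{b_a}\Big(\nabla f_\xi(y_a)-\nabla f_\xi(y_{\pi(a)})-\nabla f(y_a)+\nabla f(y_{\pi(a)})\Big).$$

In every other case, including when there is no $m$th draw, set $Z_m=0$.

The endpoints and the batchsize are fixed before a batch is drawn, so the $Z_m$ are martingale differences. Since $b_a\ge B_tL\|y_a-y_{\pi(a)}\|/G$, Lemma 3.1 gives $|Z_m|\le2G/B_t$. It also shows that the conditional variances within one batch sum to at most

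$$\frac{2LG\|y_a-y_{\pi(a)}\|}{b_a}\le\frac{2G^2}{B_t}.$$

Apply Lemma B.3 with $V=2J_tG^2/B_t$ and $z=\gamma G/3$:

$$\mathbb P\Big\{\Big|\sum_mZ_m\Big|\ge\frac{\gamma G}3\Big\}\le2\exp\Big(-\frac{\gamma^2B_t}{36J_t+4\gamma}\Big)\le q\,4^{-J_t}.$$

There are $2^{J-1}$ indices $t$ with $J_t=J$, so these probabilities sum to at most $q/2$.

Now exclude these events and the failure of the root. If snapshot $t$ is created while all inputs are valid, telescoping over $\mathcal A$ gives

$$v_t-\nabla f(y_t)=v_0-\nabla f(y_0)+\sum_mZ_m .$$

This has dual norm at most $2\gamma G/3$. The vector $v_t$ is returned only at points within $\gamma G/(3L)$ of $y_t$. By Lemma 3.1, this adds at most $\gamma G/3$ to the error.

**Cost.** Let $M$ be the last snapshot index, and assume $M\ge1$. Consecutive snapshots are more than $\gamma G/(3L)$ apart, so $M\le3L\ell/(\gamma G)$.

Fix $i$. The indices with $t-\pi(t)=2^i$ are the odd multiples of $2^i$, and their intervals $(\pi(t),t]$ are disjoint. By the triangle inequality, their distances $\|y_t-y_{\pi(t)}\|$ sum to at most $\ell$. There are $J_M$ possible values of $i$, so

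$$\sum_{t=1}^Mb_t\le M+B_MJ_M\frac{L\ell}G .$$

Each sample requires two queries, which gives the stated bound.

**Memory.** The index $\pi(t+1)$ belongs to $\{t,\pi(t),\pi(\pi(t)),\dots,0\}$. It therefore suffices to store this chain, which has at most $J_t+1$ elements. ∎

*Proof of Lemma B.2.* Write $s^k=x^{k+1}-x^k$. Let $x^i$ and $x^j$, with $i<j$, be consecutive points of the subsequence. Cauchy–Schwarz and (3) give

$$\|x^j-x^i\|^2\le\Big(\sum_{k=i}^{j-1}\alpha_k\Big)\Big(\sum_{k=i}^{j-1}\|\nabla f(x^k)\|_*\|s^k\|\Big)\le\frac{f(x^i)-f(x^j)}c\sum_{k=i}^{j-1}\alpha_k .$$

By convexity, $f(x^i)-f(x^j)\le G\|x^j-x^i\|$. Hence $\|x^j-x^i\|\le\frac Gc\sum_{k=i}^{j-1}\alpha_k$. Summing over consecutive pairs proves the first claim.

The second claim is the classical Łojasiewicz length argument (see [19]). By (3) and Assumption 2.2,

$$\|s^k\|\le\frac{\Delta_k-\Delta_{k+1}}{c\sqrt{2\mu\Delta_k}}\le\frac2{c\sqrt{2\mu}}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$

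Sum from the first index $i$ of the subsequence, and use $\sqrt{\Delta_i}\le G/\sqrt{2\mu}$. ∎

### B.4 Proof of Theorem 3.3

We build a sequence that enters a new random direction at every step. Estimating the gradient in that direction will require queries to more than half of the terms.

**The instance.** Write $x=(u,y,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. Let $W_1,\dots,W_n$ be independent $m\times m$ matrices with independent $N(0,1/m)$ entries, and let $\bar W$ be their average. Define

$$f_i(x)=\tfrac\mu2u^2+\tfrac\lambda2\|y\|^2+\tfrac L4\|v\|^2+\beta\,v^\top W_iy,\qquad\beta=3\delta\sqrt n\,\lambda,$$

where

$$\lambda=\frac L{162\,\delta^2n}\ \text{ (convex case)},\qquad\lambda=\frac L{18\,\delta\sqrt n}\ \text{ (nonconvex case)}.$$

The hypotheses imply $2\mu\le\lambda\le L/2$ and $3\beta\le L/2$ in both cases.

Let $\mathcal G$ be the event that $\|W_i\|\le3$ for all $i$ and $\|\sqrt n\,\bar W\|\le3$. All of these matrices have the same distribution, and their norms converge to $2$ in probability. Hence $\mathbb P(\mathcal G)\to1$ as $m\to\infty$. On $\mathcal G$, the instance has the required properties:

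- Each Hessian has norm at most $L/2+3\beta\le L$.
- The off-diagonal block of $\nabla^2f$ has norm at most $9\delta\lambda\le\lambda/2$, so $f$ is $\mu$-strongly convex with $f^\star=0$.
- In the convex case, $\beta^2\|W_i\|^2\le9\beta^2=\lambda L/2$, so each $f_i$ is convex.

**The sequence.** Set $a=7c\mu/\lambda$, so that $a\le\mu/\lambda\le\frac12$, and set $K=\lceil\frac1{4a}\log\frac1\varepsilon\rceil$. Let $z_0,\dots,z_{K-1}$ be independent uniform unit vectors, independent of the matrices. Define

$$u_k=(1-a)^k,\qquad x^k=u_k\big(1,\tfrac\mu\lambda z_k,0\big),\qquad0\le k<K .$$

Then

$$f(x^k)=\tfrac\mu2\big(1+\tfrac\mu\lambda\big)u_k^2,\qquad\nabla f(x^k)=\mu u_k\big(1,\ z_k,\ 3\delta\sqrt n\,\bar Wz_k\big).\tag{13}$$

On $\mathcal G$, $\|\nabla f(x^k)\|\le\frac32\mu u_k$. Also $\|x^{k+1}-x^k\|\le\sqrt5\,\mu u_k/\lambda$, and

$$f(x^k)-f(x^{k+1})\ge\tfrac12\mu au_k^2=\tfrac72c\,\mu^2u_k^2/\lambda .$$

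Since $\frac72\ge\frac32\sqrt5$, the sequence satisfies (3). Moreover $\Delta_k/\Delta_0\ge e^{-4ak}>\varepsilon$ for $k<K$.

**What the estimator knows.** Consider an estimator with budget $Q=\lfloor nK/2\rfloor$, and condition on its internal randomness. Stage $k$ runs from the arrival of $x^k$ to the output of $g^k$. At least one stage contains at most $n/2$ queries.

The answer to a query of $f_i$ at $(u,y,v)$ is equivalent to the pair $(W_iy,W_i^\top v)$. Let $Y_i$ and $V_i$ be the spans of the $y$-parts and $v$-parts of all queries made so far to $f_i$. Given the history, the matrices remain independent, and $W_i$ is distributed as a known matrix plus

$$\Pi_{V_i^\perp}W_i'\,\Pi_{Y_i^\perp},$$

where $W_i'$ is a fresh copy of $W_i$. This is the usual Gaussian conditioning argument for matrix queries (compare [22]). It follows by induction: each query is determined by the history and reveals linear functionals of one Gaussian matrix, and the orthogonal part of that matrix is independent of them.

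**A short stage fails.** Fix $k$, and let $Y$ be the span of the $y$-parts of all queries before stage $k$. Since $z_k$ is independent of $Y$, Markov's inequality gives $\|\Pi_Yz_k\|^2\le\frac15$ except with probability $5Q/m$.

Suppose this holds and stage $k$ has at most $n/2$ queries. Condition on the history at the end of the stage, and let $V=\sum_iV_i$, so that $\dim V\le Q$. At least $n/2$ terms were not queried in this stage, and they satisfy $Y_i\subseteq Y$. Hence $\sqrt n\,\bar Wz_k$ is conditionally Gaussian with covariance

$$\frac1{nm}\sum_i\|\Pi_{Y_i^\perp}z_k\|^2\,\Pi_{V_i^\perp}\succeq\frac2{5m}\Pi_{V^\perp}.$$

It can therefore be written as an $N(0,\frac2{5m}\Pi_{V^\perp})$ vector plus an independent vector. Among balls of a given radius, a centered Gaussian gives the most mass to the centered ball (Anderson's inequality). So the conditional probability that $\sqrt n\,\bar Wz_k$ lies within $\frac12$ of any point determined by the history is at most

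$$\epsilon_m:=\mathbb P\{X\le5m/8\},$$

where $X$ is chi-square with $m-Q$ degrees of freedom. Since $Q$ does not depend on $m$, we have $\epsilon_m\to0$.

On $\mathcal G$, condition (1) and (13) imply that the $v$-part of $g^k$, divided by $3\delta\mu u_k$, is within $\frac12$ of $\sqrt n\,\bar Wz_k$. A union bound over the stages now gives

$$\mathbb P\big(\mathcal G\text{ holds and (1) holds for all }k<K\big)\le K\big(5Q/m+\epsilon_m\big).$$

The right side tends to zero uniformly over estimators. For large $m$, averaging yields fixed matrices in $\mathcal G$ and fixed directions $z_k$ on which the estimator succeeds with probability less than $\frac12$. The budget must therefore exceed

$$\frac{nK}2\ge\frac{n\lambda}{56\,c\mu}\log\frac1\varepsilon .$$

Substituting the two values of $\lambda$ proves both bounds. ∎

## C Proofs of results in Section 4

Smoothness gives $\|\nabla f(x)\|_*^2\le2L(f(x)-f^\star)$. Every point with $f(x)\le f(x^0)$ therefore has gradient norm at most $G_0$. In both proofs below, accuracy at $x^k$ implies $f(x^{k+1})\le f(x^k)$, so Theorem 3.2 applies to all iterates by induction.

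### C.1 Proof of Theorem 4.1

Work on the event of Theorem 3.2, and suppose $g^k\ne0$. With $\delta=\theta/5$, condition (1) gives

$$\|g^k-\nabla f(x^k)\|_*\le\tfrac\theta4\|g^k\|_*,\qquad\tfrac45\|\nabla f(x^k)\|_*\le\|g^k\|_*\le\tfrac65\|\nabla f(x^k)\|_* .$$

By smoothness and (7),

$$f(x^{k+1})-f(x^k)\le\langle g^k,s^k\rangle+\tfrac\theta4\|g^k\|_*\|s^k\|+\tfrac L2\|s^k\|^2\le\tfrac14\langle g^k,s^k\rangle .$$

The first term in (7) now gives (3) with $c=\theta/5$. The second gives $\|s^k\|\le\|g^k\|_*/L$, so $\alpha_k\le\frac6{5L}$. The third gives

$$\Delta_{k+1}\le\Delta_k-\tfrac4{25}\underline\alpha\|\nabla f(x^k)\|_*^2.\tag{14}$$

**Part (i).** Assumption 2.2 and (14) give $\Delta_{k+1}\le(1-\underline\alpha\mu/4)\Delta_k$. If the method stops, then $\Delta_k\le\tau^2/(2\mu)=\varepsilon$. Apply Theorem 3.2(iii) with $LA=5\kappa/\theta$ and $S=\lceil\frac12\log_2(\kappa\bar\Delta/\varepsilon)\rceil$. In the streaming setting, substitute $\sigma^2=2\sigma_\star^2$ and $\rho=2\kappa$ in (4).

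**Part (ii).** Convexity gives $\Delta_k\le R\|\nabla f(x^k)\|_*$, so stopping implies $\Delta_k\le\varepsilon$. Otherwise (14) gives $\Delta_{k+1}^{-1}\ge\Delta_k^{-1}+\frac{4\underline\alpha}{25R^2}$, and hence $\Delta_k\le7R^2/(\underline\alpha k)$. Apply Theorem 3.2(ii) with $LA\le6K/\theta$. ∎

### C.2 Proof of Theorem 4.4

Put $\omega=\frac\nu{5L}$ and $\delta'=\frac\delta{1-\delta}\le\frac\nu{35r^2}$. Within an iteration, write $x=x^k$ and $g=g^k$. Condition (1) implies $\|g-\nabla f(x)\|\le\delta'\|g\|$. Define

$$\bar h_k(P)=\frac{f(x-Pg)-f(x)}{\|g\|^2},\qquad u_k=\frac{f(x^{k+1})-f(x^k)}{\|g\|^2}.$$

**Step 1: accuracy of the feedback.** For $P\in\mathcal P$, let

$$X_\xi(P)=\frac{f_\xi(x-Pg)-f_\xi(x)+\langle\nabla f_\xi(x),Pg\rangle}{\|g\|^2}\in\Big[0,\frac{r^2}{2L}\Big].$$

By (8),

$$\hat h_k(P)-\bar h_k(P)=X_{\zeta^k}(P)-\mathbb E_\xi X_\xi(P)-\frac{\langle g-\nabla f(x),Pg\rangle}{\|g\|^2}.$$

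The vector $g$ and the matrices $P_k,\hat P$ are fixed before $\zeta^k$ is drawn. For either matrix, Hoeffding's inequality bounds the sampling error by $\omega/2$, except with probability $2\exp(-2b\nu^2/(25r^4))\le p/(4K)$. Under (1), the last term has magnitude at most $\delta'r/L\le\omega/2$.

Intersect these $2K$ events with the event of Theorem 3.2. The intersection has probability at least $1-p$, and on it

$$|\hat h_k(P)-\bar h_k(P)|\le\omega\qquad\text{for }P\in\{P_k,\hat P\}.\tag{15}$$

**Step 2: comparison with exact feedback.** Let $\phi(z)=f(x-\hat Pz)-f(x)$. On the segment between $g$ and $\nabla f(x)$,

$$\|\nabla\phi(z)\|\le\tfrac rL\big(\|\nabla f(x)\|+r\|z\|\big)\le\tfrac{3r^2}L\|g\| .$$

Thus $|\phi(g)-\phi(\nabla f(x))|\le3r^2\delta'\|g\|^2/L$. We also have $|h_x(\hat P)|\le\frac{3r^2}{2L}$ and $\big|\|\nabla f(x)\|^2/\|g\|^2-1\big|\le\frac52\delta'$. Together these give

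$$|\bar h_k(\hat P)-h_x(\hat P)|\le7r^2\delta'/L\le\omega.\tag{16}$$

**Step 3: descent and cost.** If the step is accepted, (15) gives $u_k\le\hat h_k(P_k)+\omega\le-\omega$. If it is rejected, then $u_k=0<\hat h_k(P_k)+2\omega$. In both cases,

$$u_k\le\min\{0,\ \hat h_k(P_k)+2\omega\}.\tag{17}$$

An accepted step has length at most $r\|g\|/L$ and decreases $f$ by at least $\omega\|g\|^2$. The iterates therefore form a $c$-descent sequence with $c=\nu/(6r)$ and $\alpha_k\le2r/L$. Theorem 3.2(ii) bounds the cost of `RelGrad` by $N_0+\tilde{\mathcal O}(r^6\nu^{-3}K)$. The feedback adds $2bK$ queries.

**Step 4: regret.** Both choices of weight satisfy $0\le w_k\le1$, since $\|g\|^2\le2(1+\delta)^2L\Delta_k\le4L\Delta_k$. The function $\hat h_k$ is convex, and

$$\nabla\hat h_k(P)=\frac{\big(\nabla f_{\zeta^k}(x)-\nabla f_{\zeta^k}(x-Pg)-g\big)g^\top}{\|g\|^2}$$

has Frobenius norm at most $r+1\le2r$. The pathwise regret bound for projected online gradient descent [25] gives

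$$\sum_{k<K}w_k\big(\hat h_k(P_k)-\hat h_k(\hat P)\big)\le\frac{D^2}{2\eta}+\frac{\eta K(2r)^2}2=2rD\sqrt K .$$

Combining this with (15), (16), (17) and $4\omega\le\nu/L$ proves (9).

**Part (i).** Take $\hat P=\frac1LI$, so that $h_x(\hat P)\le-\frac1{2L}$. Then (9) gives $\sum_ku_k\le-\frac K{4L}+2rD\sqrt K$. Since $u_k\le0$ and $\|g\|^2\ge2(1-\delta)^2\mu\Delta_k\ge\mu\Delta_k$, we have $\Delta_{k+1}/\Delta_k\le1+\mu u_k$. The arithmetic-geometric mean inequality gives the claim.

When $r,LD=\mathcal O(1)$, a horizon $K=\mathcal O(1+\kappa\log(\bar\Delta/\varepsilon))$ suffices. With $\tau=\sqrt{2\mu\varepsilon}$, Theorem 3.2(iii) then gives the query bounds stated after Theorem 4.4.

**Part (ii).** Take $\hat P=\frac12(P_\star+\frac1LI)$. By convexity of $h_x$,

$$h_x(\hat P)+\frac1{4L}\le\frac12h_x(P_\star)\le-\frac{\Delta_k}{2\kappa_\star\|\nabla f(x)\|^2}.$$

Multiplying by $4Lw_k=\|g\|^2/\Delta_k$ gives

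$$4Lw_k\Big(h_x(\hat P)+\frac1{4L}\Big)\le-\frac{(1-\delta)^2}{2\kappa_\star}\le-\frac1{3\kappa_\star}.$$

Since $\Delta_{k+1}/\Delta_k=1+4Lw_ku_k$, inequality (9) bounds the average of these ratios by $1-\frac1{3\kappa_\star}+\frac{8rLD}{\sqrt K}$. The arithmetic-geometric mean inequality completes the proof. ∎
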